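\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}

\title{On the Optimal Width for Lazy Training of\\ Physics-Informed Neural Networks with Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao recently proved that Adam trains two-layer $\tanh$ networks of width about $\lambda_0^{-2}$ to zero loss, where $\lambda_0$ is the smallest eigenvalue of the limiting Gram matrix. The training in that result is lazy: every neuron stays near its initial value. We determine how far the exponent $2$ can be lowered for lazy training in fixed input dimension, both for regression and for physics-informed neural networks (PINNs) for the Poisson equation. On a uniform grid, no optimizer can fit the data lazily at width $\lambda_0^{-\alpha}$ with $\alpha<2^{1/3}$, and lazy Adam cannot keep its contraction gap of order $\lambda_0$ when $\alpha<4/3$. Both exponents are sharp. With a damping parameter equal to a suitable power of $\lambda_0$, full-batch Adam attains them on every data set, along with the whole optimal trade-off between width and training time that joins them. Adaptivity is needed for this. With the large damping of the earlier analysis, or with gradient descent, a neuron escapes at every width exponent between $4/3$ and $1.705$.
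\end{abstract}

\section{Introduction}

Adam \cite{adam} is a standard optimizer for neural networks and for PINNs \cite{raissi}. Proofs that it reaches zero loss need a wide network, and it is natural to ask how much of that width is necessary.

Neural tangent kernel (NTK) analyses \cite{jacot,du,oymak} express the width through the smallest eigenvalue $\lambda_0$ of a limiting Gram matrix. For PINNs, the bound for gradient descent (GD) in \cite{ggn} scales as $\lambda_0^{-4}$. Gao \cite{gao} lowered this to $\lambda_0^{-2}$, up to logarithms, and covered Adam. This is the best bound we know for arbitrary data in this model. Gao's damping parameter is large enough to keep the preconditioner within a factor two of a multiple of the identity, and the paper notes that its results show no advantage of Adam over gradient methods in width. Its proofs keep every neuron within distance $1/2$ of its initial value. Borrowing a term from \cite{chizat}, we call such a trajectory \emph{lazy}.

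Several limits of NTK arguments are known. Boix-Adser\`a and Littwin \cite{boix} show that linearization is accurate up to time of order $\sqrt m$ at width $m$, which again suggests $m\approx\lambda_0^{-2}$. Their matching example is a scalar quadratic model. Lower bounds for NTK analyses of ReLU classifiers appear in \cite{ji,munteanu}, and Gram eigenvalues for smooth activations and for PINNs are studied in \cite{panigrahi,jinwu}. Two earlier ideas guide our proofs. Avron et al.\ \cite{avron} showed that rare large frequencies govern the spectral accuracy of Gaussian Fourier features, using leverage functions, grids and Gaussian windows. Adam with little damping is known to resemble sign descent \cite{balles}.

We work in the model of \cite{gao} and write the width as $m=\lambda_0^{-\alpha}$. Our contributions are the following.
\begin{enumerate}
\item We give a one-dimensional example on which no lazy optimizer fits the data if $\alpha<2^{1/3}$. For larger $\alpha$, lazy full-batch Adam needs normalized time $\lambda_0^{-\tau^*(\alpha)+o(1)}$, where $\tau^*$ is explicit and exceeds $1$ exactly when $\alpha<4/3$.
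\item We prove that Adam with small damping matches these bounds on every data set in every fixed dimension.
\item We show that the damping of \cite{gao} cannot do so. Its threshold is $\alpha=1.7052\ldots$, and GD has the same threshold.
\end{enumerate}

\noindent\textbf{Notation.} Norms are Euclidean or spectral. The dimension $d$, the failure probability $\delta$, the boundary penalty, the momentum parameters and all exponents are fixed, and constants may depend on them. Limits are taken as $\lambda_0\to0$, uniformly over data sets. We write $A\la B$ if, for each $\iota>0$, we have $A\le\lambda_0^{-\iota}B$ once $\lambda_0$ is small enough.

\section{Problem Setting}

Let $\widetilde x=(x,1)/\sqrt2$ and
\[
u_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\tanh(w_r^\top\widetilde x),\qquad \theta_r=(a_r,w_r).
\]
Initially the $a_r$ are uniform signs and the $w_r$ are $\mathcal N(0,I_{d+1})$, all independent. The data are distinct points $x_1,\dots,x_N$ in the unit ball of $\R^d$ with targets $|y_i|\le1$. Each point gives either a \emph{value row} or a \emph{PDE row}, with feature
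\[
\Phi_i(w)=c_i\tanh(w^\top\widetilde x_i)\qquad\text{or}\qquad \Phi_i(w)=\tfrac12c_i\|w'\|^2\tanh''(w^\top\widetilde x_i),
\]
respectively. Here $w'$ consists of the first $d$ coordinates of $w$. Regression has only value rows, with $c_i=N^{-1/2}$. The PINN for $\Delta u=f$ with Dirichlet data has PDE rows at its $n_{\rm PDE}$ interior points, with $c_i=n_{\rm PDE}^{-1/2}$. It has value rows at its $n_{\rm BC}$ boundary points, with $c_i=(\alpha_{\rm BC}/n_{\rm BC})^{1/2}$. In both cases put $Y=(c_iy_i)_i$ and
\[
F(\theta)=\frac1{\sqrt m}\sum_ra_r\Phi(w_r),\quad R=F-Y,\quad L=\tfrac12\|R\|^2,\quad J=\nabla F,\quad K=JJ^\top.
\]
Then $K_\infty=\E K(\theta^{(0)})$ has smallest eigenvalue $\lambda_0>0$ \cite[Lemmas 1 and 2]{gao}. Throughout,
\[
m=\lceil\lambda_0^{-\alpha}\rceil,\qquad \cS_b=\{\theta:\ \max_r\|\theta_r-\theta_r^{(0)}\|\le b\}.
\]
A trajectory is lazy if it stays in $\cS_{1/2}$.

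Full-batch Adam uses $g^{(t)}=\nabla L(\theta^{(t)})$ and the weights $\omega^{(i)}_{t,k}=(1-\beta_i)\beta_i^{t-k}/(1-\beta_i^{t+1})$, where $\beta_1,\beta_2\in[0,1)$:
\[
\begin{gathered}
\widehat g^{(t)}=\sum_{k\le t}\omega^{(1)}_{t,k}g^{(k)},\qquad \widehat v^{(t)}=\sum_{k\le t}\omega^{(2)}_{t,k}(g^{(k)})^{\odot2},\\
P^{(t)}=\operatorname{diag}\frac{\epsilon}{\epsilon+\sqrt{\widehat v^{(t)}}},\qquad \theta^{(t+1)}=\theta^{(t)}-\bar\eta P^{(t)}\widehat g^{(t)}.
\end{gathered}
\]
This is standard Adam with damping $\epsilon=\bar\epsilon/\sqrt m$ and stepsize $\bar\eta\epsilon$. We call $\bar\eta t$ the normalized time. We always impose the stepsize condition of \cite{gao},
\begin{equation}\label{step}
0<\bar\eta\le\frac{1-\beta_1}{8H},\qquad H=C_Hd^2,
\end{equation}
with $C_H\geq1$ a sufficiently large constant.

\section{Lower Bounds for Lazy Training}

For $s>0$ define
\[
\alpha_s=\frac{2s^2}3+\frac2{3s},\qquad \tau_s=\frac{s^2}3+\frac2{3s},\qquad \tau^*(\alpha)=\inf\{\tau_s:\alpha_s\le\alpha\}.
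\]
Both $\alpha_s$ and $\tau_s$ are strictly convex in $s$. The first has minimum $2^{1/3}$ at $s=2^{-1/3}$, and the second has minimum $1$ at $s=1$. Thus $\tau^*=\infty$ below $2^{1/3}$. On $[2^{1/3},4/3]$ it decreases continuously from $\frac56\,2^{1/3}\approx1.05$ to $1$, and afterwards it equals $1$.

The \emph{grid problem} has $d=1$ and $x_j=-1+(j-1)h$ with $h=2/(N-1)$. With $k=\lfloor N^{5/6}\rfloor$, its targets are
\[
y_{N-1-i}=(-1)^i2^{-k}\binom ki\quad(0\le i\le k),\qquad y_j=0\ \text{ otherwise}.
\]
It can be read as a regression problem, or as a PINN on $(-1,1)$ with zero boundary data and a smooth source taking these values. All statements hold for both readings. Since $\sum_j|y_j|=1$, we have $1/N\le\|Y\|\le1$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For the grid problem, $\log(1/\lambda_0)=(1+o(1))\frac32(\pi^2N)^{2/3}$. Fix $\alpha>0$ and $\tau<\tau^*(\alpha)$. For large $N$, the following hold with probability at least $1-\delta$.
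\begin{enumerate}
\item[(i)] If $\alpha<2^{1/3}$, then $L(\theta)\ge\frac14\|Y\|^2$ for every $\theta\in\cS_{N^{1/4}}$.
\item[(ii)] For any $\alpha$, the same bound holds for every $\theta\in\cS_{N^{1/4}}$ with $\|\theta-\theta^{(0)}\|^2\le\lambda_0^{-\tau}$.
\item[(iii)] For any damping, Adam has $L(\theta^{(t)})\ge\frac14\|Y\|^2$ whenever $\bar\eta t\le\lambda_0^{-\tau}$, unless it has left $\cS_1$ by step $t$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Let $W^2=\frac23\log(1/\lambda_0)$. About a fraction $\lambda_0^{s^2/3}$ of the neurons have $\|w_r\|\approx sW$, and the feature of such a neuron has correlation at most about $\lambda_0^{1/(3s)}$ with $Y$. If $s\ge2^{-1/3}$ and $\alpha<\alpha_s$, the neurons beyond radius $sW$ are too few to fit $Y$ by bounded moves. The remaining ones need a squared displacement of $\lambda_0^{-\tau_s}$. Appendix~\ref{app:lower} gives the details.
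\end{proof}

\paragraph{Discussion.} Part (i) does not refer to an algorithm. Each of the four theorems of \cite{gao}, including the two for minibatches, is proved by finding a zero of $L$ in $\cS_{1/2}$. No choice of hyperparameters or sampling scheme can achieve this below the exponent $2^{1/3}$. Part (iii) shows that the full-batch rate $(1-c\bar\eta\lambda_0)^t$ of \cite{gao} is incompatible with laziness below $4/3$.

\section{Matching Convergence Guarantees for Adam}

\subsection{Adam with Small Damping}

\begin{theorem}[Adam attains the lower bounds]\label{thm:upper}
Let $\beta_1^2<\beta_2$. For every regression or PINN data set with $\lambda_0$ small enough, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $s\in[2^{-1/3},1]$, $\alpha>\alpha_s$, $\tau>\tau_s$ and $\bar\epsilon=\lambda_0^{1/(3s)}$, then
\[
L(\theta^{(t)})\le(1-\bar\eta\lambda_0^{\tau})^tL(\theta^{(0)}),\qquad t\ge0.
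\]
\item[(ii)] If $\alpha>4/3$ and $\bar\epsilon=\lambda_0^p$ with $1-\alpha/2<p<1/3$, then, with $c=(1-\sqrt{\beta_2})^2/20$,
\[
L(\theta^{(t)})\le(1-c\bar\eta\lambda_0)^tL(\theta^{(0)}),\qquad t\ge0.
\]
\end{enumerate}
In both cases $\sum_t\max_r\|\theta_r^{(t+1)}-\theta_r^{(t)}\|=o(1)$. Hence the trajectory is lazy and converges to a zero of $L$.
\end{theorem}

\begin{proof}[Proof sketch]
The partial fraction expansion of $\tanh$ relates each combination of features to a function that is harmonic in the bias and the inverse scale of $w$. The three-lines theorem then limits how fast that combination can grow with $\|w\|$, whatever the data. Consequently a definite part of the gradient survives when its coordinates are clipped at level $\epsilon$. This gives a Polyak--\L{}ojasiewicz inequality for Adam with no lower bound on the preconditioner. Each coordinate moves by $O(\bar\eta\epsilon)$ per step, which gives laziness. Appendix~\ref{app:upper} gives the details.
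\end{proof}

\paragraph{Discussion.} For every $\alpha>2^{1/3}$, Theorems~\ref{thm:lower} and~\ref{thm:upper} identify $\tau^*(\alpha)$ as the exact worst-case time exponent of lazy Adam. The condition $\beta_1^2<\beta_2$ includes the defaults $(0.9,0.999)$. Part (ii) keeps the normalized stepsize and the rate of \cite[Theorems 1 and 3]{gao}, except that $c$ now depends on $\beta_2$, and it lowers the width exponent from $2$ to $4/3$.

\subsection{Adam with Large Damping}

By \emph{large damping} we mean the condition of \cite{gao}, restated in \eqref{large} below. It requires $\bar\epsilon$ to exceed a constant for regression and a logarithmic factor for PINNs. Let $\alpha_\dagger=1.7052\ldots$ be the root in $(4/3,2)$ of $\alpha/2+1/(3\sqrt{3\alpha})=1$.

\begin{theorem}[Large damping]\label{thm:large}
Consider Adam with large damping, or GD with stepsize $\bar\eta$. For $\lambda_0$ small enough, each of the following holds with probability at least $1-\delta$.
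\begin{enumerate}
\item[(i)] If $\alpha>\alpha_\dagger$, then on any data set the trajectory is lazy and $L(\theta^{(t)})\le(1-\bar\eta\lambda_0/10)^tL(\theta^{(0)})$.
\item[(ii)] If $4/3<\alpha<\alpha_\dagger$, then on the grid problem the trajectory is not lazy.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The largest initial weights have norm about $\sqrt{3\alpha}\,W$. Without clipping they move much faster than the neurons that do the fitting. On the grid, the residual stays close to $-Y$ long enough for one of them to escape. Appendix~\ref{app:large} gives the details.
\end{proof}

\paragraph{Discussion.} Coordinatewise normalization slows the few largest neurons. For lazy training at the NTK rate, this gives Adam a polynomial advantage in width over GD. Table~\ref{tab} collects the exponents.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Result & Damping $\bar\epsilon$ & Width exponent & Time exponent & Lower bound\\
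\midrule
\cite[Theorems 1, 3]{gao} & large & $2$ & $1$ & \\
Theorem~\ref{thm:large}(i) & large & $1.7052\ldots$ & $1$ & Theorem~\ref{thm:large}(ii)\\
Theorem~\ref{thm:upper}(ii) & $\lambda_0^{1/3}$ & $4/3$ & $1$ & Theorem~\ref{thm:lower}(iii)\\
Theorem~\ref{thm:upper}(i) & $\lambda_0^{2^{1/3}/3}$ & $2^{1/3}$ & $\frac56\,2^{1/3}$ & Theorem~\ref{thm:lower}(i)\\
\bottomrule
\end{tabular}
\caption{Lazy full-batch Adam in fixed dimension. Exponents are of $1/\lambda_0$, and arbitrarily small losses in them are omitted.}\label{tab}
\end{table}

\section{Conclusion}

In fixed dimension, the worst-case width exponent of lazy training is $2^{1/3}$, and it is $4/3$ if Adam is to keep the NTK rate. Adam reaches both values through its damping parameter alone.

The results have three limits. The lower bounds do not exclude convergence along trajectories in which neurons move far. The upper bounds use full gradients, so the optimal width for minibatch Adam remains open. Finally, we do not track how small $\lambda_0$ must be in terms of $d$, whereas \cite{gao} is explicit in $d$.

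\appendix

\section{Auxiliary Lemmas}

Write $\lambda=\lambda_0$, $\Lambda=\log(1/\lambda)$ and $W=\sqrt{2\Lambda/3}$, so that $e^{-(sW)^2/2}=\lambda^{s^2/3}$. Put $\gamma=1-\beta_1$ and $\Delta_t=\theta^{(t+1)}-\theta^{(t)}$.

\subsection{Regularity and Descent}

The next lemma is quoted. In it, $\ell_m=1$ for regression and $\ell_m\asymp d^2+\log^2(md^2/(\delta\lambda))$ for PINNs, so $\ell_m\la1$.

\begin{lemma}[{\cite[Lemmas 8, 9, 16, 17]{gao}}]\label{lem:reg}
Let $\alpha>1$ and let $\lambda$ be small. With probability at least $1-\delta/2$, we have $L(\theta^{(0)})\le S:=Cd^2\log(4/\delta)$, the Jacobian is $C\sqrt{\ell_m/m}$-Lipschitz on $\cS_1$, and on $\cS_1$
\[
\|J\|\le Cd,\qquad\|\nabla_{\theta_r}L\|\le C_g\sqrt{\ell_mL/m},\qquad\|\nabla^2L\|\le Cd^2+C\sqrt{\ell_m/m}\,\|R\|.
\]
These constants depend only on the boundary penalty.
\end{lemma}

We work on this event whenever we analyze the iteration. Large damping means
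\begin{equation}\label{large}
\bar\epsilon\ge C_g\sqrt{\ell_mS}.
\end{equation}
It gives $P^{(t)}\succeq I/2$ as long as the iterates stay in $\cS_1$ with loss at most $S$.

We adapt the Lyapunov function of \cite[Lemma 11]{gao} by adding a term for the lag of the second moment. For $\kappa\in\{0,1-\sqrt{\beta_2}\}$ define
\[
\begin{gathered}
e_t=\widehat g^{(t)}-g^{(t)},\qquad\Xi_t=\sum_{k\le t}\omega^{(2)}_{t,k}\|g^{(k)}-g^{(t)}\|^2,\qquad Q_t=(g^{(t)})^\top P^{(t)}g^{(t)},\\
\cE_t=L(\theta^{(t)})+\frac{\bar\eta}\gamma\|e_t\|^2+\kappa\bar\eta\,\Xi_t,\qquad A_t^2=Q_t+\|e_t\|^2+2\kappa^2\Xi_t.
\end{gathered}
\]
Note that $\cE_0=L(\theta^{(0)})$.

\begin{lemma}[Descent for any damping]\label{lem:descent}
If $\theta^{(0)},\dots,\theta^{(t+1)}\in\cS_1$, then
\begin{equation}\label{descent}
\cE_t-\cE_{t+1}\ge\frac{\bar\eta}2A_t^2+\frac2{5\bar\eta}\|\Delta_t\|^2\ge\frac2{\sqrt5}A_t\|\Delta_t\|.
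\end{equation}
If also $A_k^2\ge\rho\,\cE_k$ for $t_0\le k\le t$, then $\cE_{k+1}\le(1-\bar\eta\rho/2)\cE_k$ for these $k$, and
\begin{equation}\label{path}
\sum_{k=t_0}^t(\bar\eta A_k+\|\Delta_k\|)\le C\sqrt{\cE_{t_0}/\rho}.
\end{equation}
\end{lemma}

\begin{proof}
By induction the loss is at most $S$ up to time $t$. Thus $\|\Delta_t\|=O(1)$, the residual is $O(1)$ on the update segment, and $\|\nabla^2L\|\le H$ there. Use $2g^\top P\widehat g=g^\top Pg+\widehat g^\top P\widehat g-e^\top Pe$ and $P^2\preceq P\preceq I$ to get
\[
L(\theta^{(t)})-L(\theta^{(t+1)})\ge\frac{\bar\eta}2(Q_t-\|e_t\|^2)+\Big(\frac1{2\bar\eta}-\frac H2\Big)\|\Delta_t\|^2.
\]
For $k\le t$, the weight $\omega^{(i)}_{t+1,k}$ equals $\omega^{(i)}_{t,k}$ times a factor that is at most $\beta_i$ and independent of $k$. Hence $\|e_{t+1}\|\le\beta_1(\|e_t\|+H\|\Delta_t\|)$ and $\sqrt{\Xi_{t+1}}\le\sqrt{\beta_2}(\sqrt{\Xi_t}+H\|\Delta_t\|)$. By convexity of the square,
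\[
\|e_{t+1}\|^2\le\beta_1\|e_t\|^2+\frac{H^2\|\Delta_t\|^2}\gamma,\qquad\Xi_{t+1}\le\sqrt{\beta_2}\,\Xi_t+\frac{H^2\|\Delta_t\|^2}{1-\sqrt{\beta_2}}.
\]
Combine the three estimates. By \eqref{step}, the coefficient of $\|\Delta_t\|^2/\bar\eta$ is at least $\frac12-\frac1{16}-\frac1{64}-\frac1{64}>\frac25$. This proves \eqref{descent} and the contraction. Finally, \eqref{descent} gives $\cE_k-\cE_{k+1}\ge c\sqrt{\rho\cE_k}\,(\bar\eta A_k+\|\Delta_k\|)$. Now \eqref{path} follows from $\cE_k-\cE_{k+1}\le2\sqrt{\cE_k}(\sqrt{\cE_k}-\sqrt{\cE_{k+1}})$.
\end{proof}

\subsection{A Harmonic Representation of the Features}

For $z\in\R^N$ let $\psi_z=z^\top\Phi$ and $V_z(a,w)=a\psi_z(w)$. The block of $J^\top z$ belonging to neuron $r$ is $\nabla V_z(\theta_r)/\sqrt m$. With $w$ standard Gaussian,
\[
\|z\|_K^2:=z^\top K_\infty z=\E[\psi_z^2+\|\nabla\psi_z\|^2].
\]
Let $G_z(w)$ be the $C^2$ norm of $\psi_z$ on the unit ball around $w$, and let $M_z(b)=\sup_{\|w\|\le b}\|\nabla\psi_z(w)\|$.

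Define $\chi_z$ in the same way as $\psi_z$, with $\tanh$ replaced by $q(x)=2\operatorname{Re}(x+i\pi/2)^{-1}$. Both functions vanish at $0$. The expansion $\tanh x=\sum_{j\text{ odd}}j^{-1}q(x/j)$, over positive $j$, gives
\[
\psi_z(w)=\sum_{j\text{ odd}}j^{-1}\chi_z(w/j)
\]
for both kinds of rows. Differentiate, and use $\sum_{j\ge3\text{ odd}}j^{-2}<1/4$, to obtain
\begin{equation}\label{equiv}
\tfrac34\sup_{\|w\|\le b}\|\nabla\chi_z\|\le M_z(b)\le\tfrac54\sup_{\|w\|\le b}\|\nabla\chi_z\|.
\end{equation}

For $\|z\|\le1$, each derivative of $\phi\in\{\psi_z,\chi_z\}$ is $O(1+\|w\|^2)$, uniformly in the data. Sobolev embedding and interpolation between $L^2$ and a high Sobolev norm therefore give, on the unit ball $\mathbb B$ around $w$ and for every $\iota\in(0,1)$,
\begin{equation}\label{interp}
\|\phi\|_{C^2(\mathbb B)}\le C_\iota(1+\|w\|^2)\|\phi\|_{L^2(\mathbb B)}^{1-\iota}.
\end{equation}
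In particular, if $\|w\|=O(W)$ and $|\log B|=O(\Lambda)$, then $\|\phi\|_{L^2(\mathbb B)}\la B$ implies $\|\phi\|_{C^2(\mathbb B)}\la B$. On such a ball, $e^{\|w\|^2}$ varies by a factor $\la1$.

\begin{lemma}[Harmonic representation]\label{lem:harm}
Fix $w$. For $\zeta=\xi+i\pi\upsilon/2$ with $\upsilon>0$, let $v=(w+(0,\dots,0,\sqrt2\xi))/\upsilon$ and
\[
\Gamma(\zeta)=\sum_{\text{value rows}}\frac{2c_jz_j}{\zeta+w^\top\widetilde x_j}+\sum_{\text{PDE rows}}\frac{2\|w'\|^2c_jz_j}{(\zeta+w^\top\widetilde x_j)^3}.
\]
Then
\[
\upsilon^2\Gamma'(\zeta)=\sqrt2\,\partial_{d+1}\chi_z(v)+\frac{2i}\pi\big(\chi_z(v)+v^\top\nabla\chi_z(v)\big),
\]
and hence $|\Gamma'(\zeta)|\le C\upsilon^{-2}(1+\|v\|)M_z(\|v\|)$.
\end{lemma}

\begin{proof}
We have $v^\top\widetilde x_j+i\pi/2=(\zeta+w^\top\widetilde x_j)/\upsilon$, $v'=w'/\upsilon$ and $q''(x)=4\operatorname{Re}(x+i\pi/2)^{-3}$. Thus $\operatorname{Re}\Gamma=\chi_z(v)/\upsilon$. The identity follows from $\Gamma'=(\partial_\xi-\frac{2i}\pi\partial_\upsilon)\operatorname{Re}\Gamma$. The bound follows from \eqref{equiv} and $\chi_z(0)=0$.
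\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Key Lemma}

We first record a Gaussian computation. Suppose $0\le\Psi(w)\la1+\|w\|^2$ everywhere, and $\Psi\la\lambda^{1/(3s)}$ on $\{\|w\|\le sW\}$ for every fixed $s>0$. Cut $\{\|w\|\le3W\}$ into finitely many thin shells. For a fixed interval $I\subset(0,\infty)$ this gives
\begin{equation}\label{shell}
\E[\Psi\mathbf 1_{\|w\|/W\in I}]\la\lambda^{\inf_I\alpha_s/2}+\lambda^3,\qquad\E[\Psi^2\mathbf 1_{\|w\|/W\in I}]\la\lambda^{\inf_I\tau_s}+\lambda^3.
\end{equation}

\begin{lemma}[The grid]\label{lem:grid}
For the grid problem, $\Lambda=(1+o(1))\frac32(\pi^2N)^{2/3}$. Moreover, for every fixed $s>0$:
\begin{enumerate}
\item[(a)] $G_Y(w)\la\lambda^{1/(3s)}$ for $\|w\|\le sW$;
\item[(b)] $M_z(sW)\ga\lambda^{1/(3s)}$ for every unit vector $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof only, set $\Lambda=\frac32(\pi^2N)^{2/3}$, and let $\lambda$, $W$ and $\la$ refer to this value. At the end we show that $\log\lambda_0\sim\log\lambda$, which transfers (a) and (b) to the original notation. Powers of $N$ are $\la1$, and $\pi^2/(hsW)=(1+o(1))\Lambda/(3s)$. Fix a small $\iota>0$.

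(a) By \eqref{interp} it suffices to bound $\psi_Y$. It vanishes when $w'=0$. Otherwise write $\tanh(w^\top\widetilde x)=U(x)=\tanh(w'(x-\xi)/\sqrt2)$. Then $|\psi_Y(w)|\le|\sum_jy_jU^{(l)}(x_j)|$, with $l=0$ for regression and $l=2$ for the PINN. The sum is $2^{-k}$ times a $k$-th difference on nodes within $(k+1)h=o(1)$ of $1$.

Suppose $|\xi-1|\ge2\iota$. Since $\tanh$ is bounded on $\{|\operatorname{Im}|\le|\operatorname{Re}|\}$, the function $U$ is bounded on the complex disc $|x-1|\le\iota$. Cauchy's estimate bounds the sum by $C(h/2)^k(k+2)!(2/\iota)^{k+2}\le e^{-k}$. This is negligible because $k/\Lambda\to\infty$.

Suppose $|\xi-1|<2\iota$. Since $\|w\|^2=(w')^2(1+\xi^2)$, we have $b:=\pi/(\sqrt2|w'|)\ge(1-2\iota)\pi/(sW)$. The formula $U(x)=\pm\frac2\pi\int_0^\infty\sin(t(x-\xi)/b)\frac{dt}{\sinh t}$ bounds the sum by
\[
\int_0^\infty(t/b)^l\,\Big|\sin\frac{th}{2b}\Big|^k\frac{dt}{\sinh t}.
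\]
Split the integral at $t_0=(1-\iota)\pi b/h$. The first part is $\la\cos^{k-1}(\iota\pi/2)$, which is again negligible. The second is $\la e^{-(1-\iota)t_0}\la\lambda^{(1-4\iota)/(3s)}$. As $\iota$ is arbitrary, (a) follows.

(b) Write $M=M_z(sW)$. For the PINN, $\nabla\psi_z(0)=c_1z_1\widetilde x_1+c_Nz_N\widetilde x_N$, and $\widetilde x_1,\widetilde x_N$ are orthonormal. So $z_1,z_N=O(M)$, and deleting these entries increases $M$ by at most a constant factor. We may therefore assume that they vanish.

Let $\Gamma_0(\zeta)=\sum_jz_j/(\zeta+x_j)$, and apply Lemma~\ref{lem:harm} with $w=(\sqrt2,0)$. Then $\Gamma'=2c_2\Gamma_0^{(l)}$, where now $l=1$ for regression and $l=3$ for the PINN. Also $\|v\|=\pi\sqrt{(1+\xi^2)/2}\,/\operatorname{Im}\zeta$. With $b=(1+2\iota)\pi/(sW)$, conjugation symmetry gives
\[
|\Gamma_0^{(l)}(\xi\pm ib)|\la M\qquad\text{for }|\xi|\le1+2\iota.
\]
The $l$-th forward difference of $\Gamma_0$ with step $h$ is $\Gamma_1(\zeta)=\sum_{j=1}^{N+l}\bar z_j/(\zeta+x_j)$. Here the grid is continued to the right, and $\bar z$ is, up to sign, the $l$-th difference of $z$ extended by zero. Summing $l$ times recovers $z$, so $|\bar z_j|\ga1$ for some $j$.

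The function
\[
\Gamma_1(\zeta)\,\sin\big(\pi(\zeta+x_j)/h\big)\,e^{-N(\zeta+x_j)^2}
\]
is entire and equals $\pi\bar z_j/h$ at $-x_j$. Consider it on the rectangle $|\operatorname{Re}\zeta|\le1+\iota$, $|\operatorname{Im}\zeta|\le b$, and note that $Nb^2=o(\Lambda)$. On the horizontal sides it is $\la Me^{\pi b/h}$. On the vertical sides it is at most $e^{O(\Lambda)-N\iota^2/4}$, which is negligible. The maximum principle gives $M\ga e^{-\pi b/h}\ga\lambda^{(1+2\iota)/(3s)}$, and (b) follows.

Finally, (a) and \eqref{shell} give $\lambda_0\le\|Y\|_K^2/\|Y\|^2\la\lambda$. For a unit vector $z$, (b) with $s=1$ and \eqref{interp} give $\lambda^{1/3}\la(\lambda^{-1/6}\|z\|_K)^{1-\iota}$ for every $\iota$. Hence $\lambda_0\ga\lambda$.
\end{proof}

\subsection{Completion of the Proof}

Let $b=N^{1/4}=o(W)$ and $\Psi(w)=Cb\sup\{G_Y(v):\|v\|\le\|w\|+b\}$. Then $\|\nabla V_Y(\theta_r)\|\le\Psi_r:=\Psi(w_r^{(0)})$ on $\cS_b$, and \eqref{shell} applies to $\Psi$ by Lemma~\ref{lem:grid}. Also $\E(Y^\top F(\theta^{(0)}))^2=\E\psi_Y^2\la\lambda$. By Markov's inequality, with probability $1-o(1)$, this square and each of the finitely many sums below are at most $\Lambda$ times their means. In particular, on $\cS_b$,
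\begin{equation}\label{slow}
\|J^\top Y\|\la\sqrt\lambda,\qquad|Y^\top F(\theta)|\la\sqrt\lambda\,(1+\|\theta-\theta^{(0)}\|).
\end{equation}
More precisely,
\[
|Y^\top(F(\theta)-F(\theta^{(0)}))|\le\frac1{\sqrt m}\sum_r\Psi_r\|\theta_r-\theta_r^{(0)}\|.
\]
If $\alpha<2^{1/3}$, bound each displacement by $b$. The right side is then $\la\lambda^{(2^{1/3}-\alpha)/2}$.

If $2^{1/3}\le\alpha<4/3$, choose $s\in(2^{-1/3},1]$ with $\alpha_s>\alpha$ and $\tau_s>\tau$. Bound the displacement by $b$ when $\|w_r^{(0)}\|>sW$, and use Cauchy--Schwarz for the other neurons. The right side is
\[
\la\lambda^{(\alpha_s-\alpha)/2}+\lambda^{\tau_s/2}\|\theta-\theta^{(0)}\|.
\]
If $\alpha\ge4/3$, then $\tau<1$ and we use \eqref{slow}.

In each case, $|Y^\top F(\theta)|\le\lambda^c$ for some $c>0$ on the set in (i) or (ii). Since $L\ge\frac12\|Y\|^2-Y^\top F$ and $\|Y\|\ga1$, these two parts follow. For (iii), part (i) lets us assume $\alpha\ge2^{1/3}$. By \eqref{descent} and Cauchy--Schwarz,
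\begin{equation}\label{dist}
\|\theta^{(t)}-\theta^{(0)}\|^2\le\tfrac52S\bar\eta t
\end{equation}
as long as the iterates stay in $\cS_1$. Apply (ii) with a slightly larger $\tau$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Key Lemmas}

The data are arbitrary in this appendix.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
Fix $0<s_0\le s_1$. Let $\|z\|=1$ and $|\psi_z|\la B$ on $\{\|w\|\le s_0W\}$, where $|\log B|=O(\Lambda)$. Then $G_z(w)\la B^{s_0/s}$ for $\|w\|\le sW$, uniformly in $s\in[s_0,s_1]$.
\end{lemma}

\begin{proof}
By \eqref{interp}, $M_z(s_0W)\la B$. Fix $w$ with $\|w\|\le sW+2$, and consider $\Gamma'(\zeta)\exp(-\Lambda^{2/3}\zeta^2)$ on the strip
\[
\frac1\Lambda\le\upsilon\le\upsilon_1:=\frac{sW+2+\sqrt2\Lambda^{1/4}}{s_0W}=\frac s{s_0}+o(1).
\]
By the formula for $\Gamma$, this function is $\la1$ on the whole strip. On the upper edge it is $\la B$. Indeed, for $|\xi|\le\Lambda^{1/4}$ we have $\|v\|\le s_0W$ and Lemma~\ref{lem:harm} applies. For larger $|\xi|$, the exponential factor is $\la e^{-\Lambda^{7/6}}$.

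Apply the three-lines theorem at $\zeta=i\pi/2$, where $v=w$. By Lemma~\ref{lem:harm},
\[
|\chi_z(w)+w^\top\nabla\chi_z(w)|\la B^{s_0/s}\qquad\text{for }\|w\|\le sW+2.
\]
The expression on the left, evaluated at $tw$, is $\frac d{dt}[t\chi_z(tw)]$. Integration over $t\in[0,1]$ gives the same bound for $\chi_z$. By \eqref{interp} and \eqref{equiv} it passes to $M_z(sW+1)$, and so to $\psi_z$ on that ball. One more use of \eqref{interp} finishes the proof.
\end{proof}

\begin{lemma}[Location of the Gram mass]\label{lem:mass}
Uniformly in $z$ and in the data:
\begin{enumerate}
\item[(a)] $G_z(w)\la e^{\|w\|^2/4}\|z\|_K$ for $\|w\|\le3W$.
\item[(b)] For $s\ge1$ in a bounded range and $\|w\|\le sW$,
\[
G_z(w)\la\|z\|^{1-1/s}(\lambda^{-1/6}\|z\|_K)^{1/s}\le\lambda^{1/(3s)-1/2}\|z\|_K.
\]
\item[(c)] For fixed $s>1$, $\E[G_z^2\mathbf 1_{\|w\|>sW}]=o(\|z\|_K^2)$.
\item[(d)] For fixed $s\in(0,1]$ and $\|z\|=1$, $\max_{\|w\|\le sW}e^{-\|w\|^2/2}\psi_z(w)^2\ga\lambda^{\tau_s}$.
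\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity take $\|z\|=1$, so that $\lambda\le\|z\|_K^2\le C$. Part (a) follows from \eqref{interp} and a lower bound for the Gaussian density on a unit ball. Part (b) follows from (a) and Lemma~\ref{lem:prop} with $s_0=1$.

For (c), part (b) bounds the Gaussian integrand at radius $s'W$ by $\la\lambda^{\tau_{s'}-1}\|z\|_K^2$ when $s\le s'\le3$. Here $\tau_{s'}\ge\tau_s>1$, and the region has volume $\la1$. The region $\|w\|>3W$ contributes $\la\lambda^3$.

For (d), suppose that the maximum is at most $\lambda^{\tau_s+2\iota}$ for a fixed $\iota>0$. By \eqref{interp}, the ball $\|w\|\le sW$ contributes $\la\lambda^{1+2\iota}$ to $\|z\|_K^2$. On this ball $|\psi_z|\le\lambda^{1/(3s)+\iota}$. Lemma~\ref{lem:prop} then gives $G_z\la\lambda^{1/(3s')+\iota s/3}$ at radius $s'W$ for $s\le s'\le3$. These radii contribute $\la\lambda^{1+2\iota s/3}$, and the rest contributes $\la\lambda^3$. For small $\lambda$ this contradicts $\|z\|_K^2\ge\lambda$.
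\end{proof}

Fix $0<\iota<1/(4d+4)$, put $\varsigma=\lambda^\iota$, and partition $\R^{d+1}$ into cubes of side $\varsigma$. Each cube that meets $\{\|w\|\le3W/2\}$ contains on average $\ga\lambda^{1-\alpha}$ initial hidden weights. Let $\mathcal A$ be the event that each of these cubes contains at least half of its expected number. For $\alpha>1$, Chernoff's inequality and a union bound give $\mathbb P(\mathcal A)=1-o(1)$. Define
\[
\cH(g)=\sum_j\frac{\epsilon g_j^2}{\epsilon+|g_j|}.
\]

\begin{lemma}[Clipped gradient inequality]\label{lem:pl}
On $\mathcal A$, the following hold for small $\lambda$.
\begin{enumerate}
\item[(a)] Fix $s\in(1,3/2]$ and let $I=\{r:\|w_r^{(0)}\|\le sW+1\}$. If $\|\theta_r-\theta_r^{(0)}\|\le\varsigma$ for all $r\in I$, then $\frac1m\sum_{r\in I}\|\nabla V_z(\theta_r)\|^2\ge\frac15\|z\|_K^2$ for all $z$. In particular $K(\theta)\succeq K_\infty/5$.
\item[(b)] Let $\theta\in\cS_\varsigma$ and $L(\theta)\le S$. If $\bar\epsilon=\lambda^p$ with $p<1/3$, then $\cH(\nabla L)\ge\lambda L/5$.
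\item[(c)] For the same $\theta$, if $\bar\epsilon=\lambda^{1/(3s)}$ with $s\le1$, then $\cH(\nabla L)\ga\varsigma^{d+1}\lambda^{\tau_s}L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a cube meeting $\{\|w\|\le sW\}$. If $w$ and $w_r^{(0)}$ both lie in it, then
\[
\|\nabla V_z(\theta_r)\|^2\ge\tfrac12\big(\psi_z(w)^2+\|\nabla\psi_z(w)\|^2\big)-C\varsigma^2G_z(w)^2.
\]
Average over $w$ in the cube with Gaussian weight, use $\mathcal A$, and sum over these cubes. By Lemma~\ref{lem:mass}(a) and (c), the result is at least $(\frac14-o(1))\|z\|_K^2$.

(b) Choose $s\in(1,3/2]$ with $s^2/6<1/2-p$. By Lemma~\ref{lem:mass}(a), each gradient coordinate of a neuron in $I$ has $\sqrt m|g_j|\la\lambda^{-s^2/6}\|R\|_K$. Hence $|g_j|/\epsilon\le\|R\|_K/\sqrt{2S\lambda}$, and (a) gives
\[
\cH(\nabla L)\ge\frac15\cdot\frac{\|R\|_K^2}{1+\|R\|_K/\sqrt{2S\lambda}}.
\]
The right side increases with $\|R\|_K$, which is at least $\sqrt{2\lambda L}$. Since $L\le S$, the claim follows.

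(c) Assume $R\ne0$, put $z=R/\|R\|$, and let $w_*$ attain the maximum in Lemma~\ref{lem:mass}(d). By maximality and \eqref{interp}, $\|\nabla\psi_z\|\la|\psi_z(w_*)|$ at all points of the ball $\|w\|\le sW$ within distance $1$ of $w_*$. Pick a cube whose $\varsigma$-neighborhood lies in this ball and within $C\varsigma$ of $w_*$. At least $cm\varsigma^{d+1}e^{-\|w_*\|^2/2}$ neurons start in that cube, and each has $|\psi_z(w_r)|\ge|\psi_z(w_*)|/2$.

Now $\partial_{a_r}L=\|R\|\psi_z(w_r)/\sqrt m$, and each term of $\cH$ is at least $\frac12\min\{g_j^2,\epsilon^2\}$. Therefore
\[
\cH(\nabla L)\ge c\,\varsigma^{d+1}e^{-\|w_*\|^2/2}\min\{\|R\|^2\psi_z(w_*)^2,\bar\epsilon^2\}\ga\varsigma^{d+1}\lambda^{\tau_s}\min\{\|R\|^2,1\}.
\]
The last step uses Lemma~\ref{lem:mass}(d) and $e^{-\|w_*\|^2/2}\bar\epsilon^2\ge\lambda^{\tau_s}$. Since $L\le S$, this proves (c).
\end{proof}

\subsection{Completion of the Proof}

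Take $\kappa=1-\sqrt{\beta_2}$. We need two facts about the moments. First, Minkowski's inequality gives $(\widehat v_j^{(t)})^{1/2}\le|g_j^{(t)}|+\xi_j$ with $\sum_j\xi_j^2=\Xi_t$. If $\xi_j\le|g_j^{(t)}|$, the $j$-th term of $\cH(g^{(t)})$ is at most twice the $j$-th term of $Q_t$. Otherwise it is at most $\xi_j^2$. Thus $\cH(g^{(t)})\le2Q_t+\Xi_t$, and
\begin{equation}\label{AH}
A_t^2\ge\tfrac12\kappa^2\cH(g^{(t)})+\|e_t\|^2+\kappa^2\Xi_t.
\end{equation}
Second, $\omega^{(1)}_{t,k}\le\beta_1^{t-k}$ and $\omega^{(2)}_{t,k}\ge(1-\beta_2)\beta_2^{t-k}$. Since $\beta_1^2<\beta_2$, Cauchy--Schwarz gives $|\widehat g_j^{(t)}|\le C(\widehat v_j^{(t)})^{1/2}$. Hence
\begin{equation}\label{clip}
\max_r\|\theta_r^{(t+1)}-\theta_r^{(t)}\|\le C\bar\eta\bar\epsilon/\sqrt m.
\end{equation}

In case (i) put $\rho=\lambda^{\tau_s+(d+2)\iota}$, and in case (ii) put $\rho=\kappa^2\lambda/10$. Then $\bar\epsilon/(\rho\sqrt m)$ is at most a constant times
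\[
\lambda^{(\alpha-\alpha_s)/2-(d+2)\iota}\qquad\text{or}\qquad\lambda^{p-1+\alpha/2},
\]
respectively. Choose $\iota$ so small that this is at most $\varsigma^2$, that $\rho\ge\lambda^2$, and that $\rho\ge2\lambda^\tau$ in case (i).

Suppose that the iterates up to time $t$ lie in $\cS_\varsigma$. By \eqref{clip}, the next one lies in $\cS_1$. Lemma~\ref{lem:descent} gives $L(\theta^{(k)})\le S$ for $k\le t$. Lemma~\ref{lem:pl} and \eqref{AH} then give $A_k^2\ge\rho\,\cE_k$, so
\[
\cE_{k+1}\le(1-\bar\eta\rho/2)\,\cE_k,\qquad k\le t.
\]
Let $t_0=\lceil10\Lambda/(\bar\eta\rho)\rceil$. Use \eqref{clip} for the steps before $t_0$. If there are later steps, then $\cE_{t_0}\le S\lambda^5$, and we use \eqref{path} for them. Altogether
\[
\sum_{k\le t}\max_r\|\theta_r^{(k+1)}-\theta_r^{(k)}\|\le\frac{C\Lambda\bar\epsilon}{\rho\sqrt m}+C\lambda^{3/2}\le\varsigma.
\]
Thus $\theta^{(t+1)}\in\cS_\varsigma$, which closes the induction. Both rates follow from $L(\theta^{(t)})\le\cE_t$ and $\cE_0=L(\theta^{(0)})$. The trajectory has finite length, so it converges, and its limit has zero loss. \qed

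\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

Take $\kappa=0$. The only property of $P^{(t)}$ used here is that it is diagonal with $I/2\preceq P^{(t)}\preceq I$. The proof therefore covers GD, which has $\beta_1=0$ and $P^{(t)}=I$. While the iterates lie in $\cS_{1/2}$, each neuron moves by $\la\bar\eta/\sqrt m$ per step. So Lemma~\ref{lem:descent} applies, with $A_t^2\ge\frac12\|g^{(t)}\|^2+\|e_t\|^2$.

\subsection{Key Lemma}

\begin{lemma}\label{lem:damped}
Fix $s>1$ with $\mu:=\alpha/2+1/(3s)-1>0$ and $\alpha>4/3$. Outside an event of probability $o(1)$, the following hold as long as the iterates up to time $t$ lie in $\cS_{1/2}$. We have $K(\theta^{(t)})\succeq K_\infty/5$ and $\cE_{t+1}\le(1-\bar\eta\lambda/10)\cE_t$. Every neuron with $\|w_r^{(0)}\|\le sW$ satisfies $\|\theta_r^{(t+1)}-\theta_r^{(0)}\|\la\lambda^\mu$.
\end{lemma}

\begin{proof}
Work on $\mathcal A$ with $\iota<\mu$, and argue by induction. If the Gram bound holds up to time $t$, then $A_k^2\ge\frac1{10}\|R(\theta^{(k)})\|_K^2+\|e_k\|^2\ge\lambda\cE_k/5$. This gives the contraction, and \eqref{path} gives $\bar\eta\sum_{k\le t}\|R(\theta^{(k)})\|_K\la\lambda^{-1/2}$. Since $\omega^{(1)}_{t,k}\le\beta_1^{t-k}$, Lemma~\ref{lem:mass}(b) yields
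\[
\|\theta_r^{(t+1)}-\theta_r^{(0)}\|\le\frac{\bar\eta}\gamma\sum_{k\le t}\|g_r^{(k)}\|\la\lambda^\mu.
\]
This is less than $\varsigma$. Lemma~\ref{lem:pl}(a), with a radius parameter in $(1,s)$, gives the Gram bound at time $t+1$, as it does at time $0$.
\end{proof}

\subsection{Completion of the Proof}

For (i), choose $s>\sqrt{3\alpha}$ with $\mu>0$. With probability $1-o(1)$, all initial hidden weights have norm at most $sW$. Lemma~\ref{lem:damped} then proves the claim.

For (ii), choose $s\in(2,\sqrt{3\alpha})$ with $\nu:=1-\alpha/2-1/(3s)>0$. Since $\alpha>4/3$, we have $\nu<1/6$. For a small $\iota>0$ put
\[
B=\lambda^{1/(3s)},\qquad T=\lambda^{-\iota}\sqrt m/B,\qquad\sigma=\lambda T\asymp\lambda^{\nu-\iota},\qquad t_2=\lceil T/\bar\eta\rceil.
\]
We take $\iota<\nu$ so small that $\sigma^{1/4-1/(2s)}\le\lambda^{2\iota}$ and $s^2/3+2\iota<\alpha$. Assume, for a contradiction, that the trajectory is lazy. Lemma~\ref{lem:damped}, with a radius parameter close to $1$, gives $K\succeq K_\infty/5$ along it. Write $F_t=F(\theta^{(t)})$ and
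\[
E_t=\cE_t-\tfrac12\|Y\|^2=\tfrac12\|F_t\|^2-Y^\top F_t+\frac{\bar\eta}\gamma\|e_t\|^2.
\]

\paragraph{Decay of the initial output.} Let $t_1$ be the first time with $E_t\le\lambda^{1/12}$. Project $a^{(0)}$ onto the row space of the $N\times m$ matrix $(\Phi(w_r^{(0)}))_r$, and pad the result with zeros in the hidden coordinates. This gives $v_0$ with $J(\theta^{(0)})v_0=F_0$ and $\E\|v_0\|^2\le N$. So $\|v_0\|\le N$ with probability $1-o(1)$.

Let $D_t=N+\sum_{k<t}\|\Delta_k\|$. By Lemma~\ref{lem:reg},
\[
\|F_t-J(\theta^{(t)})(v_0+\theta^{(t)}-\theta^{(0)})\|\la D_t^2/\sqrt m.
\]
If $t<t_1$ and $D_t\le\lambda^{-1/5}$, this error is $o(E_t)$. Also $\frac12\|F_t\|^2-Y^\top F_t\le R(\theta^{(t)})^\top F_t$ and $\frac{\bar\eta}\gamma\|e_t\|^2\le\sqrt S\|e_t\|$. Hence
\[
(1-o(1))E_t\le D_t\big(\|g^{(t)}\|+\tfrac12\|e_t\|\big)\le\tfrac32A_tD_t.
\]
By \eqref{descent},
\[
E_{t+1}\le E_t\Big(1-\frac{\|\Delta_t\|}{2D_t}\Big)\le E_t\sqrt{D_t/D_{t+1}}.
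\]
Inductively, $E_t\sqrt{D_t}\le S\sqrt N$ for $t<t_1$. This gives $D_t\la\lambda^{-1/6}$, so the assumed bound on $D_t$ persists. It follows that $A_t\ga\lambda^{1/4}$ for $t<t_1$, and \eqref{descent} gives $\bar\eta t_1\la\lambda^{-1/2}$. In particular $t_1<t_2$.

\paragraph{Control of the residual.} For $t\le t_2$, \eqref{slow} and \eqref{dist} give $|Y^\top F_t|\la\sqrt\sigma$. For $t\ge t_1$ we also have $E_t\le\lambda^{1/12}\le\sqrt\sigma$. Thus, on the range $t_1\le t<t_2$,
\[
\|F_t\|^2\la\sqrt\sigma,\qquad\bar\eta\sum_t\|g^{(t)}\|^2\la\sqrt\sigma.
\]
The Gram bound gives $\|F_t\|_K^2\le10(\|g^{(t)}\|^2+\|J^\top Y\|^2)$, so $\bar\eta\sum_t\|F_t\|_K^2\la\sqrt\sigma$ on the same range. For $\|w\|\le sW$, Lemma~\ref{lem:mass}(b) and H\"older's inequality now yield
\[
\bar\eta\sum_{t_1\le t<t_2}G_{F_t}(w)\la\sigma^{1/4}\lambda^{-1/(6s)}T^{1-1/(2s)}=TB\sigma^{1/4-1/(2s)}\le\sqrt m\,\lambda^\iota.
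\]
The steps before $t_1$ contribute $\la\lambda^{-1/2}\le\sqrt m\,\lambda^{1/6}$. Therefore
\begin{equation}\label{force}
\frac{\bar\eta}{\sqrt m}\sum_{t<t_2}G_{F_t}(w)\la\lambda^\iota\qquad\text{for }\|w\|\le sW.
\end{equation}

\paragraph{Escape of one neuron.} By Lemma~\ref{lem:grid}(b) and \eqref{interp}, some point of norm at most $sW-1$ has $|\psi_Y|\ga B$. By Lemma~\ref{lem:grid}(a), $|\psi_Y|\ge\lambda^{\iota/4}B$ on the disc of radius $\lambda^\iota$ around it. This disc has Gaussian measure at least $c\lambda^{s^2/3+2\iota}\gg1/m$. So, with probability $1-o(1)$, some neuron $r$ starts in it and has $V_Y(\theta_r^{(0)})\ge\lambda^{\iota/4}B$.

Within distance $1/2$ of $\theta_r^{(0)}$, the first two derivatives of $V_Y$ are $\la B$. Since $-\sqrt m\,g_r^{(k)}=\nabla V_Y(\theta_r^{(k)})-\nabla V_{F_k}(\theta_r^{(k)})$, the update of this neuron is
\[
\theta_r^{(t+1)}-\theta_r^{(t)}=\frac{\bar\eta}{\sqrt m}P_r^{(t)}\big(\nabla V_Y(\theta_r^{(t)})+\xi_t\big),\qquad
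\|\xi_t\|\la\sum_{k\le t}\beta_1^{t-k}\Big(G_{F_k}(w_r^{(0)})+\frac{B(t-k)}{\sqrt m}\Big),
\]
where $P_r^{(t)}$ is its block of the preconditioner. By \eqref{force}, $\frac{\bar\eta}{\sqrt m}\sum_{t<t_2}\|\xi_t\|\la\lambda^\iota$. The squared steps of the neuron sum to $\la T/m\le\lambda^{1/3}$.

Expand $V_Y$ to second order along each step. The term $\nabla V_Y^\top P_r^{(t)}\nabla V_Y$ is nonnegative, so the total decrease of $V_Y$ up to time $t_2$ is $\la B\lambda^\iota$. Hence $V_Y(\theta_r^{(t)})\ge\frac12\lambda^{\iota/4}B$ for $t\le t_2$. Laziness gives $a_r^{(0)}a_r^{(t)}\in[\frac12,\frac32]$, and so $a_r^{(0)}\psi_Y(w_r^{(t)})\ge\frac13\lambda^{\iota/4}B$. Summing the output coordinate of the update, we obtain
\[
a_r^{(0)}\big(a_r^{(t_2)}-a_r^{(0)}\big)\ge\frac{\lambda^{\iota/4}BT}{6\sqrt m}-o(1)=\tfrac16\lambda^{-3\iota/4}-o(1).
\]
This exceeds $1/2$ for small $\lambda$, which contradicts laziness. \qed

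\end{document}
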